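# Sigmoidal networks after normal random projection: the critical dimension and the extremal configurations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dimension reduction, normal random projection, inner product, neural network, Gaussian interpolation

**Abstract.** A normal random projection onto $R^k$ is applied to the $M$ weight vectors and $n$ inputs of a network. The usual guarantees come from a union bound over the $Mn$ pairs, and we find its sharp replacement. For any event concerning one pair of unit vectors and any fixed $0<s\le1$, a Gaussian integral gives the least $Mn^s$ at which the event can be made likely. The upper and lower bounds agree up to a factor $e^{o(k)}$, a small enlargement of the event and a superexponentially small term. For every continuous activation function, with fixed accuracy and norm bounds, this gives the critical $k$ to leading order under a constraint on $Mn^s$. For the additive error of inner products, the critical $k$ is found in closed form for every fixed accuracy and every limit of $\log M/\log n$.

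## 1. Introduction

Skubalska-Rafajłowicz [1] studied a sigmoidal network whose inputs and input weights are multiplied by one $k\times d$ matrix $S$ with independent $N(0,1)$ entries. She showed that the inner product of two unit vectors changes by more than $\varepsilon\in(0,1)$ with probability at most $2\exp[-k(\varepsilon^2/4-\varepsilon^3/6)]$. A union bound then shows that dimension about $\log(Mn)/(\varepsilon^2/4-\varepsilon^3/6)$ suffices for $M$ neurons and $n$ inputs. We ask how far this can be lowered.

For one pair the question is well understood [2–4], and the optimal leading constant for preserving one norm is known [5]. For many points, the results of [6–8] determine the dimension up to constant factors. The bounds of [9,10] concern a given set and are expressed through Gaussian widths. These results do not identify the worst arrangement of $M$ weights and $n$ inputs. The difficulty is that correlated pairs have the heaviest tails, while the projection errors of many correlated pairs cannot all be independent.

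We show that the worst arrangements are orthogonal clusters. Theorem 3 establishes this for an arbitrary event about a pair of unit vectors, on the exponential scale in $k$, up to a small enlargement of the event, and under a constraint on $Mn^s$. Theorem 2 derives the critical dimension for each continuous activation function at fixed accuracy under the same constraint. In the setting of [1], Theorem 1 gives an explicit answer with $\log M/\log n$ prescribed.

The clusters resemble the multiple-description codes of Zhang and Berger [11]. The upper bound uses ideas from spin glass theory: Guerra's interpolation [12], the Ghirlanda–Guerra identities [13], and Mourrat's device of working at a contact point [14]. Related comparisons for perceptrons appear in [15,16], and nested moments like ours appear in [17]. Where [14] uses Panchenko's synchronization [18], we need only the elementary Lemma 3. Our main ingredients are a choice of exponents for which Hölder's inequality captures the product structure of the pairs, and the resulting comparison with a single cluster.

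Section 2 contains the theorems on networks. Their proofs use the estimates for one cluster in Section 3 and the general theorem in Section 4. The comparison lemma behind that theorem is proved in the Appendix.

## 2. The critical dimension of a network with a reduction layer

As in [1], let
$$y(x)=v_0+\sum_{i=1}^Mv_if(w_i^Tx),\qquad y_S(x)=v_0+\sum_{i=1}^Mv_if\big((Sw_i)^T(Sx)/k\big).$$
For inputs $x_1,\dots,x_n\in R^d$, put
$$\mathcal E_f=\max_{i,j}\big|f\big((Sw_i)^T(Sx_j)/k\big)-f(w_i^Tx_j)\big|.$$
This is the largest output error over these inputs and all output weights with $\sum_{i\ge1}|v_i|\le1$. We write $\mathcal E$ when $f(t)=t$. Weights and inputs are always chosen independently of $S$.

Fix $\varepsilon>0$ and define
$$A(\tau)=\frac{\tau-\log(1+\tau)}2,\qquad B(\tau)=A(\tau)+\frac{\varepsilon^2-\tau^2}{2(1+\tau)}.$$
For $\tau>0$,
$$B'=-(1+\psi)A',\qquad \psi(\tau)=\frac{\varepsilon^2-\tau^2}{\tau(1+\tau)}.\tag{1}$$
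Thus $A/B$ increases from $0$ to $1$ on $[0,\varepsilon]$. By symmetry we may assume $M\le n$.

**Theorem 1.** *Fix $\varepsilon>0$ and $\lambda\in[0,1]$, and let $\tau\in[0,\varepsilon]$ solve $A(\tau)=\lambda B(\tau)$. Suppose that $M\le n\to\infty$, $\log M/\log n\to\lambda$ and $k/\log n\to K\in(0,\infty)$.*

*(a) If $K>1/B(\tau)$, then $\Pr\{\mathcal E>\varepsilon\}\to0$, uniformly over $d$ and all weights and inputs of norm at most one.*

*(b) If $K<1/B(\tau)$, there are unit weights and inputs in $R^{M+n}$ for which $\Pr\{\mathcal E>\varepsilon\}\to1$.*

The critical dimension is therefore asymptotic to
$$\frac{\log(Mn)}{A(\tau)+B(\tau)}.$$
By (1), the denominator decreases from $\varepsilon^2/2$ at $\lambda=0$ to $2A(\varepsilon)$ at $\lambda=1$. The union bound, even with the exact exponent for one pair, has denominator $A(\varepsilon)$.

**Remark.** Let $R=C_L\max_i|v_i|\|w_i\|\max_j\|x_j\|$, where $C_L$ is the Lipschitz constant of $f$. Part (a), with $\varepsilon/R$ in place of $\varepsilon$, bounds the error of every term $v_if(\cdot)$. Part (b) shows that this is sharp: take $f(t)=\max(-1,\min(1,t))$, unit inputs, $v_i=2+\varepsilon$ and $\|w_i\|=1/v_i$, so that $R=1$.

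These individual terms are what the argument in [1] controls. Its conclusion for their sum, with this $R$, does not hold. Indeed, for $M$ such neurons parallel to one input, the output error exceeds $\varepsilon$ whenever $|\chi_k^2/k-1|>\varepsilon/M$. This has probability tending to one if $M\to\infty$ and $k=O(\log M)$.

We next take the shape of $f$ into account. Throughout the paper,
$$0<s\le1,\qquad \mu=\frac1{1+s},\qquad m=\frac s{1+s},\qquad \bar\alpha=\sqrt{1-\alpha^2},\qquad\bar\gamma=\sqrt{1-\gamma^2}.$$
For $\alpha,\gamma\in[-1,1]$, put
$$D_0=1-2m\theta\alpha\gamma-m\theta^2(s\bar\alpha^2+\bar\gamma^2),\qquad D_1=1-s\theta^2\bar\alpha^2\bar\gamma^2,$$
$$\Lambda(\theta)=\frac12\log D_1-\frac1{2m}\log D_0,\qquad \Lambda^*(\alpha,\gamma,t)=\sup_{\theta:\,D_0>0}\{\theta t-\Lambda(\theta)\}.\tag{2}$$
Given $f$ and $\rho,\varepsilon>0$, let
$$\mathcal T=\{(r,t)\in[-1,1]\times R:\ |f(pt)-f(pr)|>\varepsilon\text{ for some }p\in[0,\rho]\},$$
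$$I_s=\inf\{\Lambda^*(\alpha,\gamma,t):(\alpha\gamma,t)\in\mathcal T\}.$$

**Theorem 2.** *Fix a continuous $f$ and $\rho,\varepsilon,s$ with $\mathcal T\ne\emptyset$. Consider weights of norm at most $\rho$ and inputs of norm at most one, in any dimension. Then $0<I_s<\infty$, and the following hold for all $\eta,\delta\in(0,1)$.*

*(a) If $k\ge k_0(f,\rho,\varepsilon,s,\eta)$, then for all such weights and inputs*
$$\Pr\{\mathcal E_f>\varepsilon\}\le (M^{1/s}n)^m e^{-km(I_s-\eta)}.$$

*(b) If $L$ is sufficiently large and $k\le(1-\eta)\log L/I_s$, there are such weights and inputs with $M^{1/s}n\le L$ and $\Pr\{\mathcal E_f>\varepsilon\}\ge1-\delta$.*

Thus $\log L/I_s$ is the critical dimension under the constraint $M^{1/s}n\le L$.

**Proof of Theorem 2.** We use Lemma 1 (Section 3) and Theorem 3 (Section 4), with their notation. The set $\mathcal T$ is relatively open, and its closure misses the diagonal $t=r$. Lemma 1(i) therefore gives $0<I_s<\infty$.

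(a) Discard zero vectors and normalize the others. If $\mathcal E_f>\varepsilon$, then $\mathcal B=\{(r,z):(r,\hat r(z))\in\mathcal T\}$ occurs. Let $0<\zeta<1$. If $(r,z)\in\mathcal B^\zeta$ and $\|z\|^2\le k/\zeta$, then $(r,\hat r(z))$ is within $3\sqrt\zeta$ of $\mathcal T$. The matrix $z$ in (4) satisfies $Ee^{\|z\|^2/8}\le2^k$. Hence Lemma 1(ii) gives
$$\Phi_s(\mathcal B^\zeta)\le2e^{-kmI(\zeta)}+\big(2^ke^{-k/(8\zeta)}\big)^m,$$
where $I(\zeta)$ is defined like $I_s$, using the closed $3\sqrt\zeta$-neighbourhood of $\mathcal T$.

As $\zeta\to0$, $I(\zeta)\to I_s$. This follows from Lemma 1(i) and the fact that $(\alpha,\gamma)\mapsto\alpha\gamma$ is an open map of $[-1,1]^2$ onto $[-1,1]$. Now apply Theorem 3(a) with a small $\zeta$.

(b) Choose $(\alpha\gamma,t)\in\mathcal T$ with $\Lambda^*(\alpha,\gamma,t)<I_s+\zeta$, and a corresponding $p$. The same $p$ works for all $t'$ in a small open interval $T$ around $t$. Let $\mathcal B=\{\alpha\gamma\}\times\{z:\hat r(z)\in T\}$. By Lemma 1(iii), $\Phi_s(\mathcal B)\ge c_0e^{-km(I_s+2\zeta)}$ for all $k$, with $c_0>0$ independent of $k$.

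Theorem 3(b) now gives a configuration with
$$M^{1/s}n\le L^{(1-\eta)(1+2\zeta/I_s)+o(1)}.$$
This is at most $L$ for small $\zeta$ and large $L$. Multiply its weights by $p$. •

**Proof of Theorem 1.** (a) Take $f(t)=t$ and $\rho=1$, so that $\mathcal T=\{|t-r|>\varepsilon\}$. We claim that
$$I_s\ge\min_{\tau\ge0}\{A(\tau)/s+B(\tau)\}.\tag{3}$$

Let $|t-\alpha\gamma|>\varepsilon$ and $\Lambda^*(\alpha,\gamma,t)<\infty$. Use the Gaussian law $\tilde P$ and the entropies $d_0,d_1,d_2$ of Lemma 1(iv). Write $\tilde Ec^2=1+\tau_0$, so that $d_0=A(\tau_0)$. Define $\tau_1\ge0$ by $A(\tau_1)=d_0+d_1$. Then $\tau_0\le\tau_1$.

Relative entropy decreases under taking functions, so $\tilde Ez_1^2\le1+\tau_1$. The relative entropy of a normal law with respect to $N(0,1)$ is at least half its squared mean. Applying this to the conditional laws and using the Cauchy–Schwarz inequality, we get
$$(\tilde Ece)^2\le2(1+\tau_0)d_1,\qquad(\tilde Ez_1e')^2\le2(1+\tau_1)d_2.$$
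We also have
$$t-\alpha\gamma=\alpha\gamma\,\tau_0+\bar\alpha\gamma\,\tilde Ece+\bar\gamma\,\tilde Ez_1e',$$
and the three coefficients form a unit vector. Therefore
$$\varepsilon^2\le\tau_0^2+2(1+\tau_0)d_1+2(1+\tau_1)d_2.$$

Since $A'$ is concave on $(-1,\infty)$,
$$d_1=A(\tau_1)-A(\tau_0)\le(\tau_1-\tau_0)A'\Big(\frac{\tau_0+\tau_1}2\Big)=\frac{\tau_1^2-\tau_0^2}{2(2+\tau_0+\tau_1)}.$$
It follows that $\varepsilon^2\le\tau_1^2+2(1+\tau_1)(d_2-d_1)$, which says that $d_0+d_2\ge B(\tau_1)$. Finally,
$$\Lambda^*=\frac{d_0+d_1}s+d_0+d_2\ge \frac{A(\tau_1)}s+B(\tau_1),$$
and (3) follows.

Now let $\tau$ be as in the theorem. If $\tau=0$, replace it by a small positive number for which $KB(\tau)>1$ still holds. In either case $\lambda\le A(\tau)/B(\tau)$.

Choose $1/s=1+\psi(\tau)$. The function $\psi$ decreases on $(0,\varepsilon]$ and is negative afterwards, so by (1) the minimum in (3) is attained at $\tau$. Thus
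$$\lim\frac{\log(M^{1/s}n)}k=\frac{\lambda/s+1}K\le\frac{A(\tau)/s+B(\tau)}{KB(\tau)}<I_s,$$
and Theorem 2(a) applies.

(b) Put $\gamma=\tau/\varepsilon$ and take orthonormal weights $w_i$. Attach to each $w_i$ the $\lfloor n/M\rfloor$ inputs $\gamma w_i+\bar\gamma e_{ij}$, where the $e_{ij}$ are further orthonormal vectors. Repeat inputs to bring their number to $n$.

Let $\omega=1/(KB(\tau))>1$. By Cramér's theorem, $\max_i\|Sw_i\|^2/k\to1+\tau_1$ in probability, where $\tau_1\ge0$ and $A(\tau_1)=\omega A(\tau)$. Select the maximizing $i$. Given the vectors $Sw_i$, the products $(Sw_i)^TSe_{ij}$ are independent normal variables. The largest signed error between this weight and its inputs therefore converges in probability to
$$\gamma\tau_1+\bar\gamma\sqrt{2(1+\tau_1)\,\omega\,(B(\tau)-A(\tau))}>\gamma\tau+\bar\gamma\sqrt{\varepsilon^2-\tau^2}=\varepsilon.\quad•$$

## 3. Tail bounds for a single cluster

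Let $c,e,e'$ be independent standard normal vectors in $R^k$, and put
$$z=[z_1,z_2]=[\alpha c+\bar\alpha e,\ \gamma c+\bar\gamma e'],\qquad\hat r(z)=z_1^Tz_2/k.\tag{4}$$
This is the projection of two unit vectors with inner product $\alpha\gamma$. The vector $c$ represents their common component.

For $X=X(c,e,e')\ge0$, define
$$\mathcal N(X)=E_c\big(E_e(E_{e'}X)^s\big)^\mu.$$
The functional $\mathcal N$ is monotone, subadditive and homogeneous of degree $m$. Jensen's inequality gives $\mathcal N(X)\le(EX)^m$.

**Lemma 1.** *(i) The function $\Lambda^*$ is continuous with values in $[0,\infty]$. It is finite if $|\alpha\gamma|<1$, vanishes only at $t=\alpha\gamma$, and tends to infinity as $|t|\to\infty$, uniformly in $\alpha,\gamma$.*

*(ii) For closed $T\subset R$, $\mathcal N(1\{\hat r\in T\})\le2\exp(-km\inf_{t\in T}\Lambda^*)$.*

*Suppose now that $\Lambda^*(\alpha,\gamma,t)<\infty$.*

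*(iii) For every open interval $T\ni t$ and every $\zeta>0$, there is $c_0>0$ such that $\mathcal N(1\{\hat r\in T\})\ge c_0e^{-km(\Lambda^*+\zeta)}$ for all $k$.*

*(iv) For $k=1$ there is a centred Gaussian law $\tilde P$ of $(c,e,e')$ with*
$$\tilde Ez_1z_2=t,\qquad\Lambda^*=d_0/m+d_1/s+d_2.$$
*Here $d_0,d_1,d_2$ are the mean relative entropies, with respect to $N(0,1)$, of $c$, of $e$ given $c$, and of $e'$ given $(c,e)$.*

**Proof.** The set $\{\theta:D_0>0\}$ is an interval containing zero. We have
$$D_1-D_0=m\big[2\theta\alpha\gamma+\theta^2(\alpha^2\bar\gamma^2+s\gamma^2\bar\alpha^2)\big].$$
At a zero of $D_1$ this is nonnegative, by the arithmetic–geometric mean inequality. So $D_1>0$ on the interval. For $k=1$, Gaussian integration gives
$$g_2:=E_{e'}e^{\theta z_1z_2}=e^{\theta\gamma cz_1+\theta^2\bar\gamma^2z_1^2/2},$$
$$g_1:=E_eg_2^s=D_1^{-1/2}\exp\frac{(D_1-D_0)c^2}{2\mu D_1},\qquad Eg_1^\mu=e^{m\Lambda(\theta)}.$$
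By independence of coordinates, $\mathcal N(e^{k\theta\hat r})=e^{km\Lambda(\theta)}$ for all $k$.

Hölder's inequality shows that $\Lambda$ is convex. It is analytic and not affine, so $\Lambda'$ is strictly increasing. Also $\Lambda'(0)=\alpha\gamma$. The Chernoff bound, applied on each side of $\alpha\gamma$, gives (ii).

The roots of $D_0$ and $D_1$ are simple and $1/(2m)>1/2$, so $\Lambda$ tends to infinity at each finite endpoint of its domain. Hence $\Lambda'$ takes every real value if $|\alpha\gamma|<1$. If $\alpha\gamma=\pm1$, it takes the values with $\pm t>0$, and $\Lambda^*=\infty$ at all other $t$. Thus, whenever $\Lambda^*$ is finite, the supremum in (2) is attained at the solution of $\Lambda'(\theta)=t$.

By strict monotonicity, this solution depends continuously on $(\alpha,\gamma,t)$. That gives continuity at the points where $\Lambda^*$ is finite. Lower semicontinuity of the supremum gives it elsewhere. Taking $\theta=\pm1/4$ proves the uniform growth, and (i) follows.

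For this solution $\theta$, define $\tilde P$ by giving $c$, $e$ and $e'$ the successive conditional densities
$$g_1^\mu e^{-m\Lambda},\qquad g_2^s/g_1,\qquad e^{\theta z_1z_2}/g_2$$
with respect to $N(0,1)$. Differentiation gives $\tilde Ez_1z_2=\Lambda'(\theta)=t$. The logarithms of the three densities, with weights $1/m$, $1/s$ and $1$, add up to $\theta z_1z_2-\Lambda(\theta)$. This proves (iv).

Finally, change the measure in all $k$ coordinates, and use $x^s,x^\mu\ge x$ on $[0,1]$. We obtain
$$\mathcal N(1\{|\hat r-t|<\zeta'\})\ge e^{-km(\Lambda^*+|\theta|\zeta')}\,\tilde P^{\otimes k}\{|\hat r-t|<\zeta'\}.$$
The last probability is positive for every $k$ and tends to one. A small $\zeta'$ gives (iii). •

## 4. Random projections of all pairs

In this section all weights and inputs are unit vectors, and $V_{ij}=[w_i,x_j]\in R^{d\times2}$. The norm of a matrix is its Frobenius norm unless stated otherwise.

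A Borel set $\mathcal B\subset[-1,1]\times R^{k\times2}$ *occurs* if $(w_i^Tx_j,SV_{ij})\in\mathcal B$ for some $i,j$. Its enlargement $\mathcal B^\eta$ consists of the points $(r,z)$ with $|r-r'|<\eta$ and $\|z-z'\|<\eta\sqrt k$ for some $(r',z')\in\mathcal B$. With $z$ as in (4), put
$$\Phi_s(\mathcal B)=\sup_{\alpha,\gamma\in[-1,1]}\mathcal N\big(1\{(\alpha\gamma,z)\in\mathcal B\}\big).$$

**Theorem 3.** *(a) For $s\in(0,1]$ and $\eta\in(0,1)$ there is $k_0(s,\eta)$ such that, for $k\ge k_0$, all $d,M,n$, all unit vectors and all $\mathcal B$,*
$$\Pr\{\mathcal B\text{ occurs}\}\le e^{\eta k}(Mn^s)^\mu\big(\Phi_s(\mathcal B^\eta)+e^{-k/\eta}\big).$$

*(b) For every $k$, if $\Phi=\Phi_s(\mathcal B)>0$ and $\delta\in(0,1)$, there are unit vectors in some $R^d$ with*
$$Mn^s\le C\,\Phi^{-(1+s)}\log^5(e/\Phi)\log^4(3/\delta)$$
*for which $\mathcal B$ occurs with probability at least $1-\delta$. The constant $C$ is absolute.*

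Part (a) rests on the following comparison, whose proof is in the Appendix.

**Lemma 2.** *Let $r\in[-1,1]$ and $0<\kappa\le1/2$. Let $\Pi$ be a set of pairs $(i,j)$ with $|w_i^Tx_j-r|\le\kappa$. If $u:R^{k\times2}\to R$ is bounded and $\beta$-Lipschitz, then*
$$E\Big(\sum_i\Big(\sum_{j:(i,j)\in\Pi}e^{u(SV_{ij})}\Big)^s\Big)^\mu\le e^{\Delta}(Mn^s)^\mu\sup_{\alpha\gamma=r}\mathcal N\big(E_\xi e^{u(z+\sqrt\kappa\,\xi)}\big).\tag{5}$$
*Here $\xi$ is an independent standard normal $k\times2$ matrix, and*
$$\Delta=C_s\big(\sqrt\kappa\,\beta^2+\beta\sqrt{\kappa k}+\kappa^{-2}\log(1/\kappa)\big).$$

**Proof of Theorem 3.** (a) Put $\beta=2\sqrt k/(m\eta^2)$. Choose $\kappa=\kappa(s,\eta)<\eta$ so small that, for all $k$, the first two terms of $\Delta$ total at most $\eta k/2$ and
$$\Pr\{\sqrt\kappa\|\xi\|\ge\eta\sqrt k/2\}\le e^{-k/(m\eta)}.$$
Divide the pairs into at most $\lceil1/\kappa\rceil$ sets $\Pi$ of the kind considered in Lemma 2. For the set with centre $r$, let
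$$B_r=\{z:(r',z)\in\mathcal B\text{ for some }|r'-r|\le\kappa\},$$
$$u(z)=-\beta\min\{\mathrm{dist}(z,B_r),\ \eta\sqrt k/2\}.$$
The left side of (5) bounds the probability that $\mathcal B$ occurs within $\Pi$. Moreover,
$$E_\xi e^{u(z+\sqrt\kappa\xi)}\le1\{(r,z)\in\mathcal B^\eta\}+2e^{-k/(m\eta)}.$$
So the supremum in (5) is at most $\Phi_s(\mathcal B^\eta)+2e^{-k/\eta}$. Sum over the sets $\Pi$. For large $k$, the factors that do not depend on $k$ are absorbed in $e^{\eta k/2}$.

(b) Choose $\alpha,\gamma$ attaining at least $\Phi/2$, and put $q(c,e)=\Pr\{(\alpha\gamma,z)\in\mathcal B\mid c,e\}$. Take $\ell=\lceil20\log(e/\Phi)\rceil$, so that $2^{2-\ell}\le(\Phi/8\ell)^2$, and let $\mathcal D=\{1,1/2,\dots,2^{1-\ell}\}$.

Every $X\in[0,1]$ satisfies $X\le2^{1-\ell}+\sum_{x\in\mathcal D}2x1\{X\ge x\}$. Hence, if $EX\ge\nu\ge2^{2-\ell}$, some $x\in\mathcal D$ has $x\Pr\{X\ge x\}\ge\nu/(4\ell)$.

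Apply this first to $(E_eq^s)^\mu$. We obtain $x\ge\Phi/(8\ell)$ such that $E_eq^s\ge x^{1+s}$ on a set of $c$ of probability at least $\Phi/(8\ell x)$. Apply it again to $q^s$ for each such $c$, and retain the most probable of the resulting levels $y\in\mathcal D$. With
$$\pi_0=\frac{\Phi}{8\ell^2x},\qquad\pi_1=\frac{x^{1+s}}{4\ell y},\qquad\pi_2=y^{1/s},$$
we get a set $C_0$ of probability at least $\pi_0$ such that $\Pr\{q\ge\pi_2\mid c\}\ge\pi_1$ for all $c\in C_0$.

Put $H=\log(3/\delta)$ and $N_l=\lceil H/\pi_l\rceil\le2H/\pi_l$ for $l=0,1,2$. Using orthonormal vectors $c_a,e_{ai},e'_{aj}$, define
$$w_{ai}=\alpha c_a+\bar\alpha e_{ai},\qquad x_{aj}=\gamma c_a+\bar\gamma e'_{aj}\qquad(a\le N_0,\ i\le N_1,\ j\le N_2).$$
Search first for an $a$ with $Sc_a\in C_0$. Then search for an $i$ with $q(Sc_a,Se_{ai})\ge\pi_2$, and finally for a $j$ that makes $\mathcal B$ occur. Each search uses fresh independent normal vectors and fails with probability at most $e^{-H}=\delta/3$. The size of the configuration satisfies
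$$Mn^s=N_0^{1+s}N_1N_2^s\le4096\,H^4\ell^5\Phi^{-(1+s)}.\quad•$$

## 5. Conclusions

For the normal projection layer, orthogonal clusters determine how far the union bound can be improved. For additive errors of inner products at fixed accuracy, the critical dimension is explicit for every limit of $\log M/\log n$. For a general activation function it is determined under each constraint $M^{1/s}n\le L$, and by symmetry under $Mn^{1/s}\le L$.

In the general case the extremal example chooses its own division between $M$ and $n$, and we do not prove sharpness for every prescribed pair $(M,n)$. Our lower bounds concern the layer of [1] and make no claim about other reduction maps.

## Appendix. Proof of Lemma 2

We write $X\cdot Y=\mathrm{tr}\,X^TY$, and $X\preceq Y$ when $Y-X$ is positive semidefinite. Put
$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad E_2=\mathrm{diag}(0,1),\qquad\sigma=sm.$$
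We will use the identities $\mu+m=1$, $s-\sigma=m$, $\sigma+1-s=\mu$ and $\sigma\mu=m^2$.

### A.1. A positivity lemma

**Lemma 3.** *Let $(V^a,U^a)_{a\ge1}$ be conditionally i.i.d. pairs of bounded random matrices with the same number of columns, and suppose $\|U^a\|\le\beta$. Put*
$$R_{ab}=(V^a)^TV^b,\qquad\tilde R_{ab}=R_{ab}-ER_{12},\qquad W_{ab}=(U^a)^TU^b.$$
*Let $0<\nu<1$. Suppose that, for $\ell=2,3$ and every bounded matrix function $\phi$ of the first $\ell$ pairs,*
$$\Big|E\,\phi\cdot\Big(\sum_{a=2}^\ell\tilde R_{1a}-(\ell-\nu)\tilde R_{1,\ell+1}\Big)\Big|\le\epsilon\,(E\|\phi\|^2)^{1/2}.\tag{6}$$
*Then $E\,W_{12}\cdot\tilde R_{12}\ge-C_\nu\epsilon\beta^2$.*

**Proof.** Let $\Omega_{ab}=R_{ab}-R_{ba}$ and $\omega^2=E\|\Omega_{12}\|^2$. Expanding $E\|\Omega_{12}+\Omega_{23}+\Omega_{31}\|^2\ge0$ gives $E\,\Omega_{12}\cdot\Omega_{13}\le\omega^2/2$. By (6) with $\ell=2$ and $\phi=\Omega_{12}$,
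$$\epsilon\omega\ge\frac{\omega^2}2-\frac{2-\nu}2E\,\Omega_{12}\cdot\Omega_{13}\ge\frac\nu4\omega^2.$$
Hence $\omega\le4\epsilon/\nu$.

Let $X_1,X_2,X_3$ be the expectations of $W_{12}\cdot\tilde R_{12}$, $W_{12}\cdot\tilde R_{13}$ and $W_{12}\cdot\tilde R_{34}$. Taking $\ell=2$ and $\phi=W_{12}$ in (6) gives
$$X_1=(2-\nu)X_2+O(\epsilon\beta^2).$$
Next take $\ell=3$, with index 3 in the role of index 1. Symmetry gives $E\,W_{12}\cdot\tilde R_{32}=X_2$, while $|E\,W_{12}\cdot\tilde R_{31}-X_2|\le\omega\beta^2$. Therefore
$$2X_2=(3-\nu)X_3+O(\epsilon\beta^2).$$
If $E'$ denotes the conditional expectation, then
$$0\le E\big\|E'(VU^T)-(E'V)(E'U)^T\big\|^2=X_1-2X_2+X_3=\frac{1-\nu}{3-\nu}X_1+O(\epsilon\beta^2).\quad•$$

### A.2. The interpolation

From now on, constants depend only on $s$. We may assume that $\Pi\ne\emptyset$, and we omit indices $i$ that belong to no pair. Convolving with a narrow Gaussian kernel, we may also assume that $u$ is smooth with bounded derivatives. This justifies the differentiations below, including one-sided ones at degenerate covariances.

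For $\pi=(i,j)\in\Pi$, write $r_\pi=w_i^Tx_j$. The set
$$\mathcal K=\{(a,g)\in[0,1]^2:ag\ge r^2\}$$
is compact and convex. For $t\in[0,1]$ and $(a,g)\in(1-t)\mathcal K$, the following matrices are positive semidefinite:
$$Q_0=\mathrm{diag}(a,g)+(1-t)rJ,\qquad Q_1=\mathrm{diag}(1-t-a,0),$$
$$Q_{2,\pi}=(1-t-g)E_2+\kappa I+t(r-r_\pi)J.$$
Let $\xi_0,\xi_1,\xi_2\in R^{k\times2}$, $\Gamma\in R^{2\times d}$ and $h\in R^d$ be standard normal, independent of each other and of $S$. Put
$$z_\pi=\sqrt t\,SV_\pi+\xi_0Q_0^{1/2}+\xi_1Q_1^{1/2}+\xi_2Q_{2,\pi}^{1/2}.$$
Each row of $z_\pi$ has covariance $(1+\kappa)I+rJ$, whatever the values of $t,a,g,\pi$.

For a $2\times2$ matrix $\Sigma$ with columns $\Sigma_1,\Sigma_2$, and for $b\in R$, define
$$H_\pi=u(z_\pi)+\Sigma\cdot\Gamma V_\pi+b\,h^Tx_j,\qquad Y_i=\sum_{j:(i,j)\in\Pi}E_{\xi_2}e^{H_\pi},$$
$$Z=\sum_iE_{\xi_1,h}Y_i^s,\qquad F=\frac1m\log EZ^\mu,\qquad T=s\|\Sigma_1\|^2+\|\Sigma_2\|^2+b^2.$$

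Let $F^0$ be the value of $F$ when $u=0$. Extend the sums to all pairs and apply Jensen's inequality in $h$. Then $Z\le e^{sb^2/2}Z_wZ_x^s$, where
$$Z_w=\sum_ie^{s\Sigma_1^T\Gamma w_i},\qquad Z_x=\sum_je^{\Sigma_2^T\Gamma x_j}.$$
Hölder's inequality gives $EZ_w^\mu Z_x^m\le(EZ_w)^\mu(EZ_x)^m$, and hence
$$F^0\le\log(M^{1/s}n)+T/2.\tag{7}$$
This is where we use that $\Pi$ lies in an $M\times n$ product.

Define
$$\Psi(t)=\max_{a,g,\Sigma,b}\Big\{F-\frac{1+\kappa}2T+\kappa^{-2}\log|b\det\Sigma|\Big\}.$$
Since $F\le F^0+\sup u$, (7) shows that the expression in braces tends uniformly to $-\infty$ as $T\to\infty$ or $b\det\Sigma\to0$. Thus the maximum is attained and $\Psi$ is continuous. We shall prove that
$$\Psi(1)\le\Psi(0)+C\sqrt\kappa\,\beta^2.\tag{8}$$

### A.3. Identities at a maximum point

Fix $t>0$ and a maximizer. Consider the following sampling procedure.

1. Tilt the law of $(S,\xi_0,\Gamma)$ by $Z^\mu/EZ^\mu$.
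2. Given these variables, draw independent *parents* $(i,\xi_1,h)$ with density $Y_i^s/Z$.
3. Given a parent, draw independent *children* $(j,\xi_2)$ with density $e^{H_\pi}/Y_i$.

The densities are taken with respect to counting measure times Gaussian measure. Indices $1,2,\dots$ denote children of independently drawn parents, and $l'$ denotes another child of the parent of $l$. We write $\langle\cdot\rangle$ for the total expectation.

Child $l$ determines $V^l=[w^l,x^l]$ and $U^l=\nabla u(z^l)$, with $\|U^l\|\le\beta$. Define $R$ and $W$ as in Lemma 3, and put
$$\bar R=\langle R_{12}\rangle,\qquad\bar r=\langle(w^1)^Tx^1\rangle,\qquad\bar q=\langle(x^1)^Tx^{1'}\rangle,\qquad N=\sigma\bar R+(1-s)\bar qE_2.$$
Conditional Jensen inequalities give $\langle R_{11}\rangle\succeq\langle R_{11'}\rangle\succeq\bar R\succeq0$, and likewise for $W$.

Let $\phi$ be a bounded matrix function of $(V^l,U^l)$, $l\le\ell$. Gaussian integration by parts in $\Gamma$ gives
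$$\langle\phi\cdot\Sigma^{-1}\Gamma V^1\rangle=\Big\langle\phi\cdot\Big(\sum_{l\le\ell}\big(R_{l1}-(1-s)R_{l'1}\big)-s(\ell-\mu)R_{\ell+1,1}\Big)\Big\rangle.\tag{9}$$

Next consider $\ell+1$ children of one parent. Let $x$ be the input of the first, and let $q_l$ be its inner product with the input of the $l$-th. Let $\phi$ be a bounded scalar function of the pairs $(V,U)$ of the first $\ell$ children, and possibly of children of other parents. Integration by parts in this parent's $h$ gives
$$\langle\phi\,b^{-1}h^Tx\rangle=\Big\langle\phi\Big(1+\sum_{l=2}^\ell q_l-(\ell-s)q_{\ell+1}\Big)\Big\rangle.\tag{10}$$

In particular, $\nabla_\Sigma F=\langle\Gamma V^1\rangle=\Sigma\chi$ and $\partial_bF=\langle h^Tx^1\rangle=b\chi'$, where
$$\chi=\langle R_{11}\rangle-(1-s)\langle R_{11'}\rangle-\sigma\bar R=\mathrm{diag}(s,1)+s\bar rJ-N\succeq0,$$
$$\chi'=1-(1-s)\bar q\ge0.$$
The first-order conditions at the maximum are
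$$\chi=(1+\kappa)\mathrm{diag}(s,1)-\kappa^{-2}(\Sigma^T\Sigma)^{-1},\qquad\chi'=1+\kappa-\kappa^{-2}b^{-2}.$$
They imply
$$N+\kappa I\succeq s\bar rJ,\qquad\|\Sigma^{-1}\|_{op}^2\le2\kappa^2,\qquad b^{-2}\le2\kappa^2.\tag{11}$$

Let $X$ be an entry of $\Gamma V$, or the variable $h^Tx$. The second derivative of $F$ in the corresponding coordinate of $(\Sigma,b)$ equals
$$\langle X_1^2\rangle-(1-s)\langle X_1X_{1'}\rangle-\sigma\langle X_1X_2\rangle-m\langle X_1\rangle^2\ \ge\ m\big(\langle X_1^2\rangle-\langle X_1\rangle^2\big).$$
By the second-order condition and (11), this derivative is at most 4. Consequently $\Sigma^{-1}\Gamma V^1$ and $b^{-1}h^Tx^1$ differ from $\chi$ and $\chi'$ by $O(\kappa)$ in $L^2$.

Subtracting $\chi'$ in (10), we obtain
$$\Big|\Big\langle\phi\Big(\sum_{l=2}^\ell(q_l-\bar q)-(\ell-s)(q_{\ell+1}-\bar q)\Big)\Big\rangle\Big|\le C\kappa\langle\phi^2\rangle^{1/2}.\tag{12}$$
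This is (6) for children of one parent, with $\nu=s$.

To simplify (9), we need the estimate
$$\langle\|R_{2'1}-R_{21}\|^2\rangle\le C\kappa.\tag{13}$$
Condition on the tilted variables and on child 1, and let $v$ be $w^1$ or $x^1$. Condition also on the second parent, except for the coordinate $y=v^Th$.

The density $p(y)$ is proportional to $e^{-y^2/2}Y_i^s$, and $\log Y_i$ is convex in $y$. Hence
$$p(y+y')+p(y-y')\ge2p(y)e^{-y'^2/2}.$$
Integrating over $y'$ gives $p\le1$.

The mean of $v^Tx^2$ given the parent is a monotone function of $y$ with values in $[-1,1]$. Its derivative is $b$ times the conditional variance. So the average of this variance is at most $2/|b|=O(\kappa)$. Since $w^2=w^{2'}$, this proves (13).

Now subtract $\chi$ in (9), for $\ell\le3$. In the term $l=1$, all entries except the lower right one are within $O(\kappa)$ of their means. The lower right entry can be replaced by its mean using (12) with $\ell=1$. In the terms $l\ge2$, replace $R_{l'1}$ by $R_{l1}$ using (13).

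After division by $s$ and transposition, we obtain (6) for children of independent parents, with $\nu=\mu$ and $\epsilon=C\sqrt\kappa$.

Lemma 3 now applies at both levels. Write $\bar W=\langle W_{12}\rangle\succeq0$ and $\omega=E_2\cdot W_{11'}$, so that $\langle\omega\rangle\ge E_2\cdot\bar W$. Then
$$\langle W_{12}\cdot R_{12}\rangle\ge\bar W\cdot\bar R-C\sqrt\kappa\beta^2,\qquad(1-s)\langle\omega((x^1)^Tx^{1'}-\bar q)\rangle\ge-C\kappa\beta^2.\tag{14}$$
For the second inequality we use only the second columns of $V$ and $U$. It is trivial when $s=1$.

### A.4. Choosing a cluster

Let $n_0=\sqrt{N_{11}N_{22}}$, and let $p_1,p_2$ be the diagonal entries of $\bar R$. Then
$$N_{11}=\sigma p_1\le\sigma,\qquad\mu p_2\le N_{22}\le\mu\bar q,\qquad|N_{12}|\le\sigma\sqrt{p_1p_2}\le sn_0.$$
By (11), $|N_{12}-sr|\le n_0+3\sqrt\kappa$. We can therefore choose $r'$ between $0$ and $r$ with
$$|r-r'|\le3\sqrt\kappa/s,\qquad|N_{12}-sr'|\le n_0.$$
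These inequalities give $m|r'|\le n_0$. Put $\vartheta=m|r'|/n_0$, or $\vartheta=0$ if $n_0=0$, and set
$$a'=\vartheta N_{11}/\sigma,\qquad g'=\vartheta N_{22}/\mu,\qquad Q'=\mathrm{diag}(a',g')+r'J.$$
Then $a'\le1$, $g'\le\bar q$ and $a'g'=r'^2$. We claim that
$$N-\sigma Q'-(1-s)g'E_2\succeq0.\tag{15}$$
The diagonal entries of this matrix are $(1-\vartheta)N_{11}$ and $(1-\vartheta)N_{22}$. Their geometric mean is $n_0-m|r'|$. For $r'\ge0$, the off-diagonal entry satisfies
$$-(n_0-mr')\le N_{12}-\sigma r'\le s(n_0-mr').$$
The case $r'<0$ is symmetric. This proves (15).

Increase $a'$ and $g'$ by $2|r-r'|$, truncating at 1, and call the results $a_*$ and $g_*$. Then $(a_*,g_*)\in\mathcal K$. Indeed, without truncation $a_*g_*\ge(|r'|+2|r-r'|)^2\ge r^2$. If one coordinate equals 1, the other is at least $\min(1,r'^2+2|r-r'|)\ge r^2$.

Keep $\Sigma$ and $b$ fixed, and move to $(t-\epsilon,\ a+\epsilon a_*,\ g+\epsilon g_*)$. This point is admissible for small $\epsilon\ge0$, by convexity of $\mathcal K$. Let a dot denote the derivative at $\epsilon=0$.

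In the Gaussian interpolation formula, the terms involving a single child cancel, because the total covariance of $z_\pi$ is constant. What remains is
$$2\dot F=(1-s)\langle W_{11'}\cdot(R_{11'}-\dot Q_0-\dot Q_1)\rangle+\sigma\langle W_{12}\cdot(R_{12}-\dot Q_0)\rangle.$$
Here
$$\dot Q_0=Q'+O(\sqrt\kappa),\qquad R_{11'}-\dot Q_0-\dot Q_1=\big((x^1)^Tx^{1'}-g'\big)E_2+O(\sqrt\kappa).$$
Using (14), then $g'\le\bar q$, and finally (15), we get
$$\begin{aligned}2\dot F&\ge(1-s)\langle\omega\rangle(\bar q-g')+\sigma\bar W\cdot(\bar R-Q')-C\sqrt\kappa\beta^2\\&\ge\bar W\cdot\big(N-\sigma Q'-(1-s)g'E_2\big)-C\sqrt\kappa\beta^2\\&\ge-C\sqrt\kappa\beta^2.\end{aligned}$$
Thus, for every $t\in(0,1]$,
$$\liminf_{\epsilon\downarrow0}\frac{\Psi(t-\epsilon)-\Psi(t)}\epsilon\ge-C\sqrt\kappa\beta^2.$$
Since $\Psi$ is continuous, (8) follows.

### A.5. The end points

Let $\mathcal L$ be the left side of (5), and let $\mathcal R$ be the supremum on its right side.

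At $t=1$ we have $a=g=0$. Choose $\Sigma=\kappa^{-1}I$ and $b=\kappa^{-1}$. Jensen's inequality in $\xi_2$ removes the added noise at a cost of at most $\beta\sqrt{2\kappa k}$. The fields $h$ and $\Gamma$ can only increase $F$, by Jensen's inequality and the convexity of log-sum-exp functions. Hence
$$\Psi(1)\ge\frac1m\log\mathcal L-\beta\sqrt{2\kappa k}-3\kappa^{-2}+3\kappa^{-2}\log(1/\kappa).$$

At $t=0$ the matrix $z_\pi$ does not depend on $\pi$. Thus $F$ is the sum of $F^0$ and a term depending only on $u,a,g$.

Take $\alpha=\sqrt a$ and $\gamma=r/\alpha$, with $\gamma=0$ if $a=0$. Then
$$Q_0=(\alpha,\gamma)^T(\alpha,\gamma)+(g-\gamma^2)E_2,\qquad g\ge\gamma^2.$$
Move the Gaussian variable with covariance $(g-\gamma^2)E_2$ from the outermost expectation to the innermost one. This can only increase the value, because $x^\mu$ and $x^s$ are concave. The resulting matrix is $z+\sqrt\kappa\,\xi$, with $z$ as in (4). Therefore $F\le F^0+m^{-1}\log\mathcal R$.

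By (7) and $|\det\Sigma|\le\|\Sigma_1\|\|\Sigma_2\|$,
$$\begin{aligned}\Psi(0)&\le\log(M^{1/s}n)+\frac1m\log\mathcal R+3\max_{x>0}\Big(\kappa^{-2}\log x-\frac{s\kappa x^2}2\Big)\\&\le\log(M^{1/s}n)+\frac1m\log\mathcal R+C\kappa^{-2}\log(1/\kappa).\end{aligned}$$
Combining the two end point estimates with (8) proves (5). •
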